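\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Minimax rates for covariance changepoint testing\\ in the high-dimensional regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing for a change in the covariance of $n$ independent $p$-dimensional observations, where the change is visible along an $s$-sparse direction and lies at least $m$ steps from the boundary. For sub-Gaussian data, Moen (2024) found the minimax rate when $p=1$ and left the high-dimensional case open. Our first contribution is to show that the rate is
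\[
m\Big\{\frac{m}{m-s+1}\binom ps^{2/(m-s+1)}-1\Big\}+\log\log(8n/m)
\]
whenever $m\ge(1+\eta)(s-1)$ for a fixed $\eta>0$, and that no finite rate exists when $m<s$. The rate can be exponentially larger than the known lower bound. Our second contribution is an adaptive test that attains it with bounded kurtosis in place of sub-Gaussian tails. Our third contribution concerns sparse changes with $m$ just above $s$. There we find the rate up to a power of its logarithm, and up to constants if the data are Gaussian and $m\ge s+\log s$.
\end{abstract}

\section{Introduction}
A change in covariance often has to be detected when few observations from the new regime are available. If many series are recorded, the number of such observations can be far below the dimension, however long the data sequence is. This paper asks how large the change must then be.

For changes in the mean, the limits of detection are well understood. \citet{liu} found the minimax rate for sparse changes under Gaussian noise, \citet{li} treated heavy tails, and \citet{vflr} showed how the univariate detection boundary depends on the changepoint location.

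Less is known for covariances. \citet{wang} and \citet{luo} obtained optimal localization rates when the spacing between changes is at least of the order of the dimension, and \citet{moenonline} studied online detection delays. The closest work is \citet{moen}, whose framework we adopt. Its main theorem states that the minimax testing rate for univariate sub-Gaussian data with bounded densities is $\log\log(8n)$. For $s$-sparse changes in dimension $p$, it gives the lower bound
\begin{equation}\label{old}
s\log(ep/s)\vee\log\log(8n),
\end{equation}
and matches it when the effective sample size exceeds a multiple of \eqref{old}. Whether \eqref{old} is tight in the remaining, high-dimensional, region was left open.

Several results on other models bear on this question. In Gaussian sparse regression with unknown variance, \citet{verzelen} discovered that separation distances grow like $\exp(Cs\log(p)/n)$, with the constant $C$ undetermined, and \citet{reeves} found a sharp sample size threshold for binary coefficient vectors. \citet{perry} studied negative spikes in the Wishart model with proportional dimensions, using a conditioned second moment and a test that searches for a direction of small empirical variance. \citet{han} proposed a sparse version of Roy's two-sample test. The exponent $m-s+1$ that appears below is familiar from the lower tail of the least singular value of an $m\times s$ random matrix \citep{rv}, and \citet{shmalo} determined the exponential order of that singular value over all square row submatrices of a Gaussian matrix.

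Suppose that the covariance of $X_1,\dots,X_n$ changes from $\Sigma_1$ to $\Sigma_2$ after time $t_0$. Let $\Delta=t_0\wedge(n-t_0)$ be the effective sample size, and put
\begin{equation}\label{adef}
a=a_s(\Sigma_1,\Sigma_2)=\max_{v\in S^{p-1}_s}\Big(\frac{v^\top\Sigma_1v}{v^\top\Sigma_2v}\vee\frac{v^\top\Sigma_2v}{v^\top\Sigma_1v}\Big)-1,
\end{equation}
where $S_s^{p-1}$ is the set of unit vectors with at most $s$ non-zero entries. The signal strength is $\rho=\Delta(a\wedge a^2)$. For $p=1$ this is Moen's definition, and our rates hold equally for his operator-norm extension of it. Our first contribution is to show that, against changes with $\Delta\ge m$, the minimax rate is
\begin{equation}\label{rate}
\rho^*=m\Big\{\frac{m}{m-s+1}\binom ps^{2/(m-s+1)}-1\Big\}+\log\log(8n/m)
\end{equation}
as soon as $m\ge(1+\eta)(s-1)$, and that there is no finite rate if $m<s$. The case $p=s=m=1$ recovers Moen's theorem. When $m=2s-1$, the rate is of order $p^2/s+\log\log(8n/m)$, so \eqref{old} is far from tight.

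Our second contribution is a test that attains \eqref{rate} without knowing $s$, $m$ or the covariances, and that needs only four moments. These results are in Section \ref{general}. Our third contribution, completed in Section \ref{gaussian}, covers sparse changes in the window $s\le m<(1+\eta)(s-1)$. Proofs are in Section \ref{proofs} and auxiliary lemmas in Section \ref{aux}.

We write $[d]=\{1,\dots,d\}$, $S^{d-1}$ for the unit sphere of $\RR^d$, and $\TV$ for total variation distance. For $s\in[p]$ and integers $t\ge s$, we set
\[
N=\binom ps,\qquad k_t=t-s+1,\qquad \theta_t=t/k_t\in[1,s],\qquad D(t)=t\big(\theta_tN^{2/k_t}-1\big),
\]
suppressing the dependence on $s$, and on $t$ when it is clear. Thus $\rho^*=D(m)+\log\log(8n/m)$. We often use $(p/s)^s\le N\le(ep/s)^s$. The identity
\begin{equation}\label{Did}
D(t)=\theta_t^2\,k_t\big(N^{2/k_t}-1\big)+\theta_t(s-1)
\end{equation}
shows that $D$ is non-increasing and that $D(t)\ge2\log N+s-1$.

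\section{Results for data with bounded kurtosis}\label{general}
We impose the following conditions on $X_1,\dots,X_n\in\RR^p$, which need not be identically distributed.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=\Alph*:]
\item The $X_i$ are independent and centered, with positive definite covariance matrices.
\item For all $i\in[n]$ and $v\ne0$, the variable $v^\top X_i/\{\EE(v^\top X_i)^2\}^{1/2}$ has a density bounded by $w$.
\item For all $i\in[n]$ and $v\ne0$, we have $\EE(v^\top X_i)^4\le u\{\EE(v^\top X_i)^2\}^2$.
\end{enumerate}
\end{assumption}

Gaussian data satisfy this with $w=(2\pi)^{-1/2}$ and $u=3$. Up to the value of $u$, it is weaker than Assumptions 1 and 3 of \citet{moen}, which underlie his univariate theorem and his adaptive tests. It is not implied by his Assumption 2, which has no density condition.

Fix $s\in[p]$ and an integer $1\le m\le n/2$. Among the distributions satisfying Assumption \ref{ass}, let $\mathcal P_0$ contain those with constant covariance. Let $\mathcal P(\rho)$ contain those with a single change in covariance for which $\Delta\ge m$ and $\Delta(a\wedge a^2)=\rho$. The minimax testing error is
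\[
\MM(\rho)=\inf_\psi\Big\{\sup_{P\in\mathcal P_0}\EE_P\psi+\sup_{P\in\mathcal P(\rho)}\EE_P(1-\psi)\Big\},
\]
where $\psi$ ranges over measurable functions of the data with values in $\{0,1\}$.

\begin{definition}
A function $\bar\rho$ of $(p,n,s,m)$ is the minimax rate of testing if, for each $\delta\in(0,1)$, there are $c,C>0$ not depending on $(p,n,s,m)$ such that $\MM(\rho)\ge1-\delta$ for $\rho\le c\bar\rho$ and $\MM(\rho)\le\delta$ for $\rho\ge C\bar\rho$.
\end{definition}

\begin{theorem}\label{main}
Fix $w\ge(2\pi)^{-1/2}$, $u\ge3$, $\eta>0$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on these numbers, such that the following hold for all $n\ge2$, $1\le s\le p$ and $1\le m\le n/2$.
\begin{enumerate}[label=\Alph*:]
\item If $m\ge(1+\eta)(s-1)$, then $\MM(\rho)\ge1-\delta$ for $\rho\le c\rho^*$ and $\MM(\rho)\le\delta$ for $\rho\ge C\rho^*$. That is, \eqref{rate} is the minimax rate of testing.
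\item If $m\ge s$, then $\MM(\rho)\le\delta$ for $\rho\ge C\theta_m^7\rho^*$. If also $s\le cp$, then $\MM(\rho)\ge1-\delta$ for $\rho\le c\,\theta_m^{-1/k_m}\rho^*$.
\item If $m<s$, then $\MM(\rho)\ge\{72(m+1)^3\}^{-1}$ for every $\rho>0$, so no finite rate exists. If also $m\le cp$, then $\MM(\rho)\ge1-\delta$ for every $\rho>0$.
\end{enumerate}
\end{theorem}

For $m\ge2s\log(ep/s)$, the rate is of order $s\log(ep/s)+\log\log(8n/m)$. As $m$ decreases it blows up, and Theorem \ref{main} gives the exact exponent. If all locations are allowed, as in \citet{moen}, the rate is $p^2+\log\log(8n)$ for $s=1$ and infinite for $s\ge2$.

The two bounds in part B differ by at most a power of $1+\log\rho^*$, since $s\le p/e$ implies $\theta_m\le1+k_m^{-1}\log N\le1+\log\rho^*$. We do not remove this factor under Assumption \ref{ass}. When $s>cp$ and $s\le m<(1+\eta)(s-1)$, we make no claim that the upper bound is sharp.

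Theorem \ref{main} also holds for Moen's multivariate parameter spaces. There, $\Sigma_1$ and $\Sigma_2$ have operator norms at most $\sigma^2$, the norm $d=\|\Sigma_1-\Sigma_2\|_{\rm op}$ equals $|v^\top(\Sigma_1-\Sigma_2)v|$ for some $v\in S_s^{p-1}$, and $d/(\sigma^2-d)$ replaces $a$. The smaller variance along $v$ is at most $\sigma^2-d$, so $a\ge d/(\sigma^2-d)$ and our upper bounds apply. Our lower bounds use Gaussian alternatives which, after scaling by $\sigma$, lie in his parameter space and have $a=d/(\sigma^2-d)$. They therefore hold under his Assumption 2 as well.

Conditions like B and C in Assumption \ref{ass} are needed even for $p=m=1$. If $X_1$ may have an atom of mass $1/2$ at zero, rescaling $X_1$ cannot be detected with total error below $1/2$. If only moments of order $q\in(2,4)$ are bounded, multiply each of the first $t=\lfloor n/2\rfloor$ standard Gaussian observations by $(t/\delta)^{1/q}$ with probability $\delta/t$, independently. This moves the law by at most $\delta$ in total variation, yet gives a signal strength of order $n^{4/q-1}$.

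\subsection{Upper bound}
Following \citet{moen}, we compare the observations indexed by $I_{1,t}=[t]$ and $I_{2,t}=\{n-t+1,\dots,n\}$, for $t\le n/2$. We combine two tests with a common tuning parameter $\lambda\ge1$.

The first test targets large changes. For $j=1,2$, define
\[
A_{j,t}(v)=\frac1t\sum_{i\in I_{j,t}}|v^\top X_i|,\qquad G_{j,t}(v)=\prod_{i\in I_{j,t}}|v^\top X_i|^{1/t}.
\]
Set $\psi_1=1$ if
\begin{equation}\label{test1}
G_{j,t}(v)>\lambda\,\theta_t^2\,(t^2N)^{1/k_t}A_{3-j,t}(v)
\end{equation}
for some $s\in[p]$, $s\le t\le n/2$, $v\in S_s^{p-1}$ and $j\in\{1,2\}$. Every $t$ is scanned, because rounding $t$ to a geometric grid would change the exponent. The two means are chosen so that no covering argument is needed. On a fixed support, $A_{j,t}$ is minimized in a direction orthogonal to $s-1$ observations, while $G_{j,t}^t$ is the modulus of a polynomial.

The second test targets small changes. It uses the dyadic grid $\mathcal T=\{2^j:j\ge0,\ 2^j\le n/2\}$ of \citet{liu} and a location-dependent penalty in the style of \citet{vflr}:
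\[
\ell(t)=\log\log\{16(t\wedge n/t)\}\ge1,\qquad \gamma(t,s)=s+\log N+\ell(t),\qquad r(t,s)=\lambda\sqrt{\gamma(t,s)/t}.
\]
Call $(t,s)\in\mathcal T\times[p]$ admissible if $r(t,s)\le1/2$. For such a pair, take $h=\lceil\gamma(t,s)\rceil\le t$ disjoint blocks of size $b=\lfloor t/h\rfloor$ from $I_{j,t}$. Let $V_{j,t,s}(v)$ be the median of the block averages of $(v^\top X_i)^2$; see \citet{depersin} for median-of-means estimation of covariances. Set $\psi_2=1$ if
\[
V_{j,t,s}(v)>\{1+4r(t,s)\}V_{3-j,t,s}(v)
\]
for some admissible $(t,s)$, $v\in S_s^{p-1}$ and $j\in\{1,2\}$. Our test is $\psi=\psi_1\vee\psi_2$.

\begin{proposition}\label{upper}
Let Assumption \ref{ass} hold and let $\delta\in(0,1)$. There is $\lambda_0=\lambda_0(\delta,w,u)$ such that $\psi$ has Type I error at most $\delta/2$ for $\lambda\ge\lambda_0$. For such $\lambda$ there is $C=C(\lambda,\delta,w,u)$ such that the Type II error is at most $\delta/2$ whenever, for some $s\le p\wedge\Delta$ and $a=a_s(\Sigma_1,\Sigma_2)$,
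\begin{equation}\label{cond}
\Delta(a\wedge a^2)\ge C\theta_\Delta^7\{D(\Delta)+\ell(\Delta)\}.
\end{equation}
\end{proposition}

For $p=1$, condition \eqref{cond} reads $\rho\ge C\ell(\Delta)$. A signal of constant strength thus suffices when $\Delta$ or $n/\Delta$ is bounded. For general $p$ the test searches over all supports, and we do not claim that it is computationally efficient.

\subsection{Lower bound}
Let $\PP_0$ be the law of $n$ independent $\mathrm N_p(0,I)$ vectors. For $t\le n/2$, $a>0$ and $v\in S_s^{p-1}$, let $\PP_{t,a,v}$ be the same law, except that the first $t$ vectors have covariance
\[
I-\beta vv^\top,\qquad \beta=a/(1+a).
\]
These are the alternatives used by \citet{moen}, and the quantity \eqref{adef} equals $a$ for them. If $\PP$ is a mixture of laws in $\mathcal P(\rho)$, then $\MM(\rho)\ge1-\TV(\PP_0,\PP)$. We first record the version of \eqref{old} with restricted location. Its proof follows \citet{moen} and \citet{liu}.

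\begin{proposition}\label{lowerold}
Let $w\ge(2\pi)^{-1/2}$ and $u\ge3$. For each $\delta\in(0,1)$ there is $c_0=c_0(\delta)>0$ such that $\MM(\rho)\ge1-\delta$ whenever $\rho\le c_0\{s\log(ep/s)\vee\log\log(8n/m)\}$.
\end{proposition}

The prior behind \eqref{old} has entries in $\{0,\pm s^{-1/2}\}$. No prior with finite support can give the exponent $2/(t-s+1)$, since one observation then reveals the change as $a\to\infty$. We instead draw a uniform subset $S\subseteq[p]$ of size $s$, and then draw $v$ from the uniform distribution $\nu_S$ on the unit sphere of $\RR^S$. Call this prior $\nu$, and let $\PP_{t,a}=\int\PP_{t,a,v}\,d\nu(v)$.

\begin{proposition}\label{lowernew}
For each $\delta\in(0,1)$ there are $c_1\in(0,1)$ and $K\ge e$, depending only on $\delta$, such that $\TV(\PP_0,\PP_{t,a})\le\delta$ whenever $p\ge Ks$ and one of the following holds:
\begin{enumerate}[label=(\roman*)]
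\item $t\ge s$, $N^{1/k_t}\ge K$ and $1+a\le c_1\theta_t^{1-1/k_t}N^{2/k_t}$;
\item $t=s-1\ge1$, with $a>0$ arbitrary.
\end{enumerate}
\end{proposition}

Averaging over the sphere reduces the exponent in the second moment from $t/2$ to $(t-s+1)/2$. The second moment can still be too large, because of directions that are nearly supported on fewer than $s$ coordinates. We remove these by truncation.

Together, the bounds determine how close to the boundary a large change can be detected, including the constant.

\begin{corollary}\label{sharp}
Fix $\eta,\delta\in(0,1)$. Suppose that $a\to\infty$ and $s/p\to0$, and put
\[
\Delta^*=s-1+\frac{2\log\binom ps}{\log(1+a)}.
\]
If $\Delta\ge(1+\eta)\Delta^*$, then under Assumption \ref{ass} the test $\psi$ with $\lambda=\lambda_0$ eventually has total error at most $\delta$. If $\Delta\le(1-\eta)\Delta^*$, then every test eventually has worst-case total error at least $1-\delta$, even for Gaussian data with known changepoint location.
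\end{corollary}

\section{Results for Gaussian data}\label{gaussian}
Let $\MM_{\rm G}(\rho)$ be the minimax testing error when both hypotheses are restricted to Gaussian laws. All bounds in Theorem \ref{main} hold for $\MM_{\rm G}$. In this case we can close the gap in part B for all but $\lceil\log s\rceil$ values of $m$. In particular, the factor $m/(m-s+1)$ in \eqref{rate} is correct also when it is large.

\begin{theorem}\label{gauss}
For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$, such that the following hold. If $m\ge s$, then $\MM_{\rm G}(\rho)\le\delta$ for $\rho\ge C\rho^*$. If $m\ge s+\log s$ and $s\le cp$, then $\MM_{\rm G}(\rho)\ge1-\delta$ for $\rho\le c\rho^*$.
\end{theorem}

The upper bound is attained by $\psi\vee\psi_3$, where $\psi_3$ uses the value of $s$. We set $\psi_3=1$ if
\begin{equation}\label{test3}
G_{j,t}(v)>\lambda\frac{\sqrt t}{k_t}N^{1/k_t}\Big\{\sum_{i\in I_{3-j,t}}(v^\top X_i)^2\Big\}^{1/2}
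\end{equation}
for some $s\le t\le(2s-2)\wedge(n/2)$, $v\in S_s^{p-1}$ and $j\in\{1,2\}$.

\section{Proofs of main results}\label{proofs}
We call random vectors \emph{standardized} if they satisfy Assumption \ref{ass} with identity covariance. Suppose that some of the $X_i$ share a covariance $\Sigma$, and let $\Sigma_S$ and $X_{i,S}$ be the restrictions to a set $S$ of $s$ coordinates. The vectors $Z_i=\Sigma_S^{-1/2}X_{i,S}$ are standardized. As $v\neq0$ ranges over the vectors supported in $S$, the variables $v^\top X_i/(v^\top\Sigma v)^{1/2}$ range over the projections of $Z_i$ on unit vectors. We use this reduction whenever we apply Lemmas \ref{mom}--\ref{lone}.

\subsection{Proofs of results from Section \ref{general}}
\begin{proof}[Proof of Proposition \ref{upper}]
\emph{Type I error of $\psi_1$.} Fix $s$, $t$, $j$ and a support $S$, and let $x=\lambda\theta^2(t^2N)^{1/k}$. After standardizing, let $G^*$ be the maximum of $G_{j,t}$ and $A_*$ the minimum of $A_{3-j,t}$ over the unit sphere. They are independent, and \eqref{test1} implies $A_*<G^*/x$. By Lemmas \ref{lone} and \ref{geo}, this has probability at most
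\[
(2e^2w\theta^2/x)^k\,\EE(G^*)^k\le\frac{(4e^2w/\lambda)^k}{t^2N}.
\]
For fixed $t$, different $s$ give different $k$. Summing over $S$, $s$, $t$ and $j$, the Type I error is at most $2\sum_{t\ge1}t^{-2}\sum_{k\ge1}(4e^2w/\lambda)^k\le\delta/4$, provided that $\lambda\ge128e^2w/\delta$.

\emph{Type I error of $\psi_2$.} Now let $x=32e^3/\delta$ and $\lambda\ge2x\sqrt u$. For an admissible pair we have $b\ge t/\{4\gamma(t,s)\}$, so $x\sqrt{u/b}\le r=r(t,s)$. If the observations in $I_{j,t}$ have covariance $\Sigma$, then Lemma \ref{mom} and $N\le e^h$ give
\begin{equation}\label{momevent}
\PP\Big\{\sup_{v\in S_s^{p-1}}\Big|\frac{V_{j,t,s}(v)}{v^\top\Sigma v}-1\Big|>r\Big\}\le N(16/x)^h\le\frac\delta2e^{-2s-2\ell(t)}.
\end{equation}
We have $\sum_{s\ge1}e^{-2s}\le1/6$ and $\sum_{t\in\mathcal T}e^{-2\ell(t)}\le2\sum_{i\ge4}(i\log2)^{-2}\le3/2$. Under the null hypothesis, the union of the events in \eqref{momevent} therefore has probability at most $\delta/4$. Outside this union $\psi_2=0$, because $(1+r)/(1-r)\le1+4r$.

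\emph{Power of $\psi_1$.} Let $v$ attain the maximum in \eqref{adef} and put $\sigma_j^2=v^\top\Sigma_jv$. By symmetry, assume that $\sigma_2^2=(1+a)\sigma_1^2$. Take $t=\Delta$. By Markov's inequality and Lemma \ref{geo}, with probability at least $1-\delta/2$,
\[
A_{1,t}(v)\le4\sigma_1/\delta\qquad\text{and}\qquad G_{2,t}(v)\ge\{\delta/(16w+4)\}^2\sigma_2.
\]
Note that $t^{1/k}=\theta^{1/k}k^{1/k}\le2\theta$. Writing $g=\theta N^{2/k}$, it follows that \eqref{test1} holds on this event if
\begin{equation}\label{large}
1+a\ge C_1\theta^7g,
\end{equation}
where $C_1$ depends only on $\lambda$, $\delta$ and $w$.

\emph{Conclusion.} Assume \eqref{cond} with $C\ge2C_1$, and let $a_0=256C_1$. Suppose first that $a\ge a_0$. If $g\ge2$, then \eqref{cond} gives $a\ge C\theta^7(g-1)\ge C_1\theta^7g$. If $g<2$, then $\theta^7g\le256$. In both cases \eqref{large} holds.

Suppose next that $a<a_0$. By \eqref{Did}, $D(\Delta)+\ell(\Delta)\ge\gamma(\Delta,s)/2$. Choose $t\in\mathcal T$ with $\Delta/2<t\le\Delta$. Then $\ell(t)\le2\ell(\Delta)$, and \eqref{cond} yields
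\[
r(t,s)^2\le4\lambda^2\gamma(\Delta,s)/\Delta\le8\lambda^2(a_0\wedge a^2)/C.
\]
For large $C$, the pair $(t,s)$ is thus admissible and $a>16r$. Apply \eqref{momevent} to both ends of the sample. With probability at least $1-\delta/2$,
\[
\frac{V_{2,t,s}(v)}{V_{1,t,s}(v)}\ge\frac{1+a}{1+4r}>1+4r,
\]
where we used $(1+4r)^2\le1+16r$. On this event $\psi_2=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lowerold}]
It suffices to find a mixture over $\mathcal P(\rho)$ whose chi-square divergence $\chi^2$ from $\PP_0$ is at most $\delta^2$.

Suppose that $\rho\le c\,s\log(ep/s)$. Take $t=m$, define $a$ by $m(a\wedge a^2)=\rho$, and draw $v,v'$ as in Lemma \ref{cmw}. For $|q|\le1$,
\[
-\log(1-\beta^2q^2)\le\frac{\beta^2q^2}{1-\beta^2}=\frac{a^2q^2}{1+2a}\le(a\wedge a^2)q^2.
\]
Lemma \ref{cross} gives $1+\chi^2\le\EE\exp(\rho\langle v,v'\rangle^2/2)$. By Lemma \ref{cmw}, this is at most $1+\delta^2$ for small $c$.

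Suppose now that $\rho\le c_0\log\log y$, where $y=8n/m$ and $c_0\le1/2$. If $y$ is bounded by a constant depending on $\delta$, the first case applies after decreasing $c_0$. We may therefore take $y$ large. Put $L=\lfloor\frac12\log_4\{n/(2m)\}\rfloor$, and for $j\in[L]$ let $t_j=m4^{L+j}$ and $a_j=(\rho/t_j)^{1/2}$. Then $m\le t_j\le n/2$, $a_j\le1$ and $\beta_j=a_j/(1+a_j)\le a_j\wedge\frac12$. Fix $v\in S_s^{p-1}$ and mix the laws $\PP_{t_j,a_j,v}$ uniformly. We have
\[
(1-\beta_i\beta_j)^{-(t_i\wedge t_j)/2}\le\exp(\rho2^{-|i-j|})\le1+2^{-|i-j|}e^\rho.
\]
Lemma \ref{cross} now gives $\chi^2\le3e^\rho/L\le3(\log y)^{1/2}/L$, which tends to zero as $y\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lowernew}]
Define
\[
\varepsilon=\delta^2/8,\qquad Q=6/\varepsilon,\qquad\kappa=1/(2Q),\qquad\alpha=\kappa/40,\qquad c_1=\varepsilon^2/(3e^2).
\]
Throughout the proof, $K$ is sufficiently large in terms of $\delta$ alone.

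We begin with (i). Put $\tau=s/p\le1/K$, $\Lambda=k^{-1}\log N\ge\log K$ and $\mu=e^{-\alpha\Lambda}$. We may assume that $e\sqrt\tau\le\kappa\le1-\mu$. Since $\tau^{-s}\le N\le\tau^{-2s}$,
\begin{equation}\label{tbound}
t\le s+k\le3s\log(1/\tau)/\log K.
\end{equation}

\emph{Truncation.} Let $\mathcal A$ be the set of unit vectors $v$ with a support $S$ of size $s$ such that
\[
\frac1s\sum_{j\in S}(sv_j^2)^2\le Q\qquad\text{and}\qquad\frac1s\sum_{j\in S}(sv_j^2)^{-1/4}\le Q.
\]
Let $U$ be a coordinate of a uniform point on $S^{s-1}$. If $Z\sim\mathrm N(0,1)$, then $Z^2$ has the law of $U^2$ times an independent $\chi^2_s$ variable. Jensen's inequality thus gives $\EE(sU^2)^2\le3$ and $\EE(sU^2)^{-1/4}\le\EE|Z|^{-1/2}\le3$. Hence $\nu_S(\mathcal A)\ge1-\varepsilon$ for every $S$.

Let $L_v=d\PP_{t,a,v}/d\PP_0$ and $f=\int_{\mathcal A}L_v\,d\nu(v)$. Then $\EE_0f\ge1-\varepsilon$. By Lemma \ref{cross}, $\EE_0f^2=\EE W$, where
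\[
W=\ind\{v,v'\in\mathcal A\}\,(1-\beta^2\langle v,v'\rangle^2)^{-t/2}
\]
and $(S,v)$, $(S',v')$ are independent draws from the prior. Put $J=|S\cap S'|$ and $B=\sum_{j\in S'}v_j^2$. Given $(v,S')$, the variable $\langle v,v'\rangle^2$ has the law of $BU^2$. With $H$ as in Lemma \ref{hyper}, we get
\begin{equation}\label{condW}
\EE(W\mid v,S')\le\ind\{v\in\mathcal A\}H(\beta^2B).
\end{equation}
For $v\in\mathcal A$ we have
\begin{equation}\label{Bbounds}
B\le(QJ/s)^{1/2},\qquad1-B\ge Q^{-4}(1-J/s)^5.
\end{equation}
The first bound is the Cauchy--Schwarz inequality. The second is trivial if $J=s$, and otherwise follows from Jensen's inequality in the form
\[
Qs\ge\sum_{j\in S\setminus S'}(sv_j^2)^{-1/4}\ge(s-J)\Big\{\frac{s(1-B)}{s-J}\Big\}^{-1/4}.
\]
Finally, for integers $j\ge e\sqrt\tau s$, a union bound gives
\begin{equation}\label{Jtail}
\PP(J\ge j)\le\binom sj\tau^j\le(e\tau s/j)^j\le\tau^{j/2}.
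\end{equation}
We split $\EE W$ into four ranges of $J$.

\emph{Range 1: $J\le e\sqrt\tau s$.} Here $B\le z=(eQ)^{1/2}\tau^{1/4}$ for $v\in\mathcal A$. By \eqref{tbound}, $tz/s\le3(eQ)^{1/2}\tau^{1/4}\log(1/\tau)\le\varepsilon/2$. By \eqref{condW} and Lemma \ref{hyper}(a), the contribution is at most $H(z)\le1+\varepsilon$.

\emph{Range 2: $e\sqrt\tau s<J\le\kappa s$.} For $v,v'\in\mathcal A$, the first bound in \eqref{Bbounds}, applied to both vectors, gives $\langle v,v'\rangle^2\le QJ/s\le1/2$. Thus $W\le\exp(tQJ/s)\le\tau^{-J/4}$ by \eqref{tbound}. By \eqref{Jtail}, the contribution is at most $\sum_{j\ge1}\tau^{j/4}\le\varepsilon$.

\emph{Range 3: $\kappa s<J\le(1-\mu)s$.} By \eqref{Jtail}, this range has probability at most $\tau^{\kappa s/2}\le N^{-\kappa/4}$. For $v\in\mathcal A$, Lemma \ref{hyper}(b) and \eqref{Bbounds} give
\[
H(\beta^2B)\le(1-B)^{-k/2}\le Q^{2k}\mu^{-5k/2}=Q^{2k}N^{\kappa/16}\le N^{\kappa/8},
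\]
where the last step uses $N\ge K^k$. The contribution is at most $N^{-\kappa/8}\le\varepsilon$.

\emph{Range 4: $J>(1-\mu)s$.} We have $N\,\PP(s-J=i)\le\binom si\binom pi$, and $\sum_{i\le x}\binom di\le(ed/x)^x$ for real $0<x\le d$. Hence
\begin{align*}
\log\big[N\,\PP\{J>(1-\mu)s\}\big]&\le\mu s\{2+2\alpha\Lambda+\log(1/\tau)\}\\
&\le\mu(3+2\alpha\Lambda)\log N=k\Lambda(3+2\alpha\Lambda)e^{-\alpha\Lambda}\le k.
\end{align*}
Put $y=(c_1\theta^{1-1/k}N^{2/k})^{-1}$. The condition on $a$ gives $\beta^2B\le\beta\le1-y$. Since $\theta\le s\le N$ and $c_1N^{1/k}\ge1$, we also have $y\le1/\theta$. By Lemma \ref{hyper}(b),
\[
H(\beta^2B)\le H(1-y)\le y^{-k/2}(3/\theta)^{(k-1)/2}\le(3c_1)^{k/2}N.
\]
The contribution is at most $(3e^2c_1)^{k/2}\le\varepsilon$.

Altogether $\EE_0f^2\le1+4\varepsilon$. Since $d\PP_{t,a}/d\PP_0\ge f$,
\begin{equation}\label{tvf}
\TV(\PP_0,\PP_{t,a})\le\EE_0(1-f)_+\le(\EE_0f^2-2\EE_0f+1)^{1/2},
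\end{equation}
which is at most $\sqrt{6\varepsilon}\le\delta$. This proves (i).

We turn to (ii). The bounds for Ranges 1--3 did not use the condition on $a$. They apply with $t=s$ and $k=1$, because $N\ge K^s$. In that case $\mu\le K^{-\alpha s}\le1/s$, so these ranges cover the event $S\ne S'$. As $W$ increases with $t$, we get $\EE(W\ind\{S\ne S'\})\le1+3\varepsilon$ for $t=s-1$ as well.

Put $f_S=\int_{\mathcal A}L_v\,d\nu_S(v)$, and redefine $f=N^{-1}\sum_S(f_S\wedge\varepsilon N)$. Since $\EE_0f_S\le1$, the diagonal terms of $\EE_0f^2$ sum to at most $\varepsilon$. Therefore $\EE_0f^2\le1+4\varepsilon$. By Lemma \ref{singular} and $N\ge K^s$,
\[
\EE_0(f_S\wedge\varepsilon N)\ge\EE_0f_S-(\varepsilon N)^{-1/2}\EE_0f_S^{3/2}\ge1-\varepsilon-3s^{3/2}(\varepsilon N)^{-1/2}\ge1-2\varepsilon.
\]
Now \eqref{tvf} gives $\TV(\PP_0,\PP_{t,a})\le\sqrt{8\varepsilon}=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
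In part A we have $m\ge s$ and $\theta_m\le1+1/\eta$. For $\Delta\ge m\ge s$ we have $\theta_\Delta\le\theta_m$, $D(\Delta)\le D(m)$ and $\ell(\Delta)\le2\log\log(8n/m)$. Both upper bounds therefore follow from Proposition \ref{upper}.

For the lower bounds, take $t=m$ and define $a$ by $m(a\wedge a^2)=\rho$. Let $c_1$ and $K$ be as in Proposition \ref{lowernew}, and take $c\le1/(2K)$. Since $\theta$ is bounded in part A, it suffices in both A and B to treat $\rho\le c\,\theta^{-1/k}\rho^*$. If $\rho\le2c\log\log(8n/m)$, Proposition \ref{lowerold} applies. Otherwise $\rho\le2c\,\theta^{-1/k}D(m)$. Put $K'=(eK)^{1+1/\eta}\vee2c_1^{-1/2}$.

Suppose that $N^{1/k}\ge K'$. Then $p\ge Ks$: this is assumed in part B, and in part A it follows from $N^{1/k}\le(ep/s)^{1+1/\eta}$. For $c\le c_1/4$,
\[
1+a\le2+\rho/m\le2+2c\,\theta^{1-1/k}N^{2/k}\le c_1\theta^{1-1/k}N^{2/k},
\]
so Proposition \ref{lowernew}(i) applies.

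Suppose that $N^{1/k}<K'$. Then $\theta$ is bounded in part B too, since $s\le\log N$ gives $\theta\le1+s/k\le1+\log K'$. By \eqref{Did}, $D(m)\le2\theta^2K'^2\log N+\theta s$, which is at most a constant times $s\log(ep/s)$. Proposition \ref{lowerold} applies for small $c$.

For part C, use directions with $m+1\le s$ non-zero entries. The first claim follows from Lemma \ref{singular}. The second follows from Proposition \ref{lowernew}(ii), since $m+1\le2cp\le p/K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp}]
If $\Delta\ge(1+\eta)\Delta^*$, then $\Delta\ge s$, $\theta_\Delta\le1+1/\eta$ and $N^{2/k_\Delta}\le(1+a)^{1/(1+\eta)}$. As $\ell(\Delta)\le2\Delta$, condition \eqref{cond} eventually holds. Now let $\Delta\le(1-\eta)\Delta^*$. If $\Delta<s$, apply Proposition \ref{lowernew}(ii) with sparsity $\Delta+1$. Otherwise $N^{2/k_\Delta}\ge(1+a)^{1/(1-\eta)}$, and Proposition \ref{lowernew}(i) eventually applies.
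\end{proof}

\subsection{Proofs of results from Section \ref{gaussian}}
\begin{proof}[Proof of Theorem \ref{gauss}]
If $m\ge s+\log s$, then $\theta_m^{1/k_m}\le s^{1/k_m}\le e$. The lower bound follows from that in Theorem \ref{main}.B, whose proof uses only Gaussian laws.

For the upper bound, we treat the Type I error of $\psi_3$ like that of $\psi_1$, with Lemma \ref{hmt} in place of Lemma \ref{lone}. For fixed $t$, $j$ and $S$, the rejection probability is at most $(2e/\lambda)^k/N$. The Type I error is thus at most $2\sum_{k\ge1}(2e/\lambda)^k\le\delta/2$ for large $\lambda$.

Consider an alternative with $\rho\ge C\rho^*$. If $\Delta\ge2s-1$, then $\theta_\Delta\le2$ and Proposition \ref{upper} applies. Otherwise take $t=\Delta\le2s-2$. Then $\theta\ge2$, and $ta\ge CD(t)$ gives $a\ge C\theta N^{2/k}/2$.

By symmetry, assume that $v^\top\Sigma_2v=(1+a)v^\top\Sigma_1v$ for some $v\neq0$ supported in a set $S$ of size $s$. After a linear change of coordinates in $\RR^S$, the restriction of $\Sigma_1$ is the identity, and that of $\Sigma_2$ is diagonal with first entry at least $1+a$. In these coordinates, let $\hat v\in\RR^S$ minimize $\sum_{i\le t}(v^\top X_i)^2$ subject to $v_1=1$. The minimum is the residual sum of squares from regressing one standard Gaussian column on $s-1$ independent ones, so it has the $\chi_k^2$ law. Moreover, $\hat v^\top\Sigma_2\hat v\ge1+a$, and $\hat v$ is independent of the last $t$ observations. By Markov's inequality and Lemma \ref{geo}, with probability at least $1-\delta/2$,
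\[
\sum_{i\le t}(\hat v^\top X_i)^2\le4k/\delta\qquad\text{and}\qquad G_{2,t}(\hat v)\ge(\delta/12)^2\sqrt{1+a}.
\]
Inequality \eqref{test3} is unchanged by rescaling $v$. It holds for $\hat v$ on this event once $1+a$ exceeds a large enough multiple of $\theta N^{2/k}$. For large $C$ the total error is thus at most $3\delta/2$, and rescaling $\delta$ finishes the proof.
\end{proof}

\section{Auxiliary Lemmas}\label{aux}
The first lemma is classical; see \citet{barvinok} for a general form.

\begin{lemma}\label{poly}
Let $f$ be a homogeneous polynomial of degree $d$ on $\RR^s$ with complex coefficients, and let $\omega$ be the uniform probability measure on $S^{s-1}$. Then $\max_{S^{s-1}}|f|^2\le2^{d+s}\int|f|^2\,d\omega$.
\end{lemma}
\begin{proof}
These polynomials form a subspace of $L^2(\omega)$ of dimension $M=\binom{d+s-1}{s-1}\le2^{d+s}$, invariant under orthogonal maps. For an orthonormal basis $(e_j)$, the sum $\sum_j|e_j(v)|^2$ does not depend on the basis. It is therefore constant on the sphere, and integration shows that it equals $M$. Apply the Cauchy--Schwarz inequality to the expansion of $f$.
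\end{proof}

\begin{lemma}\label{mom}
Split $hb$ standardized vectors $Z_i\in\RR^s$ into $h\ge s$ blocks of size $b$. Let $Y_j(v)$ be the average of $(v^\top Z_i)^2$ over block $j$, and let $V(v)$ be the median of the $Y_j(v)$. For $x>0$,
\[
\PP\Big\{\max_{v\in S^{s-1}}|V(v)-1|>x\sqrt{u/b}\Big\}\le(16/x)^h.
\]
\end{lemma}
\begin{proof}
The polynomial
\[
f(v)=\prod_{j=1}^h\Big[\|v\|_2^2+\mathrm i\sqrt{b/u}\,\{Y_j(v)-\|v\|_2^2\}\Big]
\]
is homogeneous of degree $2h$. On the sphere, $|f(v)|^2=\prod_j[1+(b/u)\{Y_j(v)-1\}^2]$, which has mean at most $2^h$ by independence. Lemma \ref{poly} gives $\EE\max|f|^2\le16^h$. If $|V(v)-1|>x\sqrt{u/b}$, then at least $h/2$ of the $Y_j(v)$ deviate from $1$ by as much, so $|f(v)|^2\ge x^h$. Markov's inequality gives the claim.
\end{proof}

\begin{lemma}\label{geo}
Let $Z_1,\dots,Z_t\in\RR^s$ be standardized, with $t\ge s$, and let $G(v)=\prod_i|v^\top Z_i|^{1/t}$. Then $\EE\max_{v\in S^{s-1}}G(v)^k\le2^k$ for $0<k\le2t$. For each fixed $v\in S^{s-1}$ and $x>0$, we have $\PP\{G(v)\le x\}\le(4w+1)\sqrt x$.
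\end{lemma}
\begin{proof}
The polynomial $f(v)=\prod_iv^\top Z_i$ satisfies $\EE f(v)^2=1$ on the sphere. Lemma \ref{poly} gives $\EE\max G^{2t}\le4^t$, and the first claim follows from Jensen's inequality. Next, $\EE|v^\top Z_i|^{-1/2}\le1+w\int_{-1}^1|z|^{-1/2}dz=4w+1$. The inequality of arithmetic and geometric means gives $\EE G(v)^{-1/2}\le4w+1$, and Markov's inequality gives the second claim.
\end{proof}

The next proof uses the classical fact that a least absolute deviations fit interpolates as many observations as it has parameters.

\begin{lemma}\label{lone}
Let $Z_1,\dots,Z_t\in\RR^s$ be standardized, with $t\ge s$, and write $k=k_t$ and $\theta=\theta_t$. For $y>0$,
\[
\PP\Big(\min_{v\in S^{s-1}}\frac1t\sum_{i=1}^t|v^\top Z_i|\le y\Big)\le(2e^2w\theta^2y)^k.
\]
\end{lemma}
\begin{proof}
Each $Z_i$ avoids any fixed hyperplane almost surely, so almost surely any $s$ of the vectors are linearly independent. The set $\mathcal K=\{v:\sum_i|v^\top Z_i|\le1\}$ is then compact. Let $v_*$ be a point of largest Euclidean norm in $\mathcal K$. The minimum in the lemma is attained at $v_*/\|v_*\|_2$.

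We claim that $v_*$ is orthogonal to $s-1$ of the $Z_i$. If not, there is $z\ne0$ orthogonal to $\sum_i\mathrm{sgn}(v_*^\top Z_i)Z_i$ and to every $Z_i$ with $v_*^\top Z_i=0$, as these are at most $s-1$ constraints. For small $\epsilon>0$, both points $v_*\pm\epsilon z$ lie in $\mathcal K$. One of them is longer than $v_*$, a contradiction.

For $I\subseteq[t]$ of size $s-1$, let $v_I$ be a unit vector orthogonal to $(Z_i)_{i\in I}$, which is unique up to sign. Given $(Z_i)_{i\in I}$, the $k$ variables $v_I^\top Z_i$, $i\notin I$, are independent with densities bounded by $w$. The $\ell_1$ ball of radius $ty$ in $\RR^k$ has volume $(2ty)^k/k!$. A union bound over $I$ bounds the probability by
\[
\binom tk\frac{(2wty)^k}{k!}\le(e\theta)^k(2ew\theta y)^k.\qedhere
\]
\end{proof}

\begin{lemma}\label{cross}
Let $L$ and $L'$ be the densities of $\PP_{t,a,v}$ and $\PP_{t',a',v'}$ with respect to $\PP_0$, and let $\beta=a/(1+a)$ and $\beta'=a'/(1+a')$. Then $\EE_0LL'=(1-\beta\beta'\langle v,v'\rangle^2)^{-(t\wedge t')/2}$.
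\end{lemma}
\begin{proof}
By Gaussian integration, an observation with covariances $\Sigma,\Sigma'\preceq I$ under the two laws contributes the factor $\det(\Sigma+\Sigma'-\Sigma\Sigma')^{-1/2}=\det\{I-(I-\Sigma)(I-\Sigma')\}^{-1/2}$. This equals $(1-\beta\beta'\langle v,v'\rangle^2)^{-1/2}$ for the first $t\wedge t'$ observations and $1$ for the others.
\end{proof}

\begin{lemma}\label{hyper}
Let $t\ge s$, $k=k_t$ and $\theta=\theta_t$, and let $U$ be a coordinate of a uniform point on $S^{s-1}$. The increasing function $H(z)=\EE(1-zU^2)^{-t/2}$, $0\le z<1$, satisfies
\begin{enumerate}[label=(\alph*)]
\item $H(z)\le1+2tz/s$ if $4tz\le s$;
\item $H(z)\le(1-z)^{-k/2}\{1\wedge(1-z+2/\theta)\}^{(k-1)/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\EE U^{2l}=\prod_{i=0}^{l-1}(1+2i)/(s+2i)\le\EE(Z^2/s)^l$, where $Z\sim\mathrm N(0,1)$. In (a) we have $z\le1/4$, so
\[
H(z)\le\EE e^{tzU^2}\le(1-2tz/s)^{-1/2}\le1+2tz/s.
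\]
For (b) we use the following case of Euler's hypergeometric transformation:
\begin{equation}\label{euler}
H(z)=(1-z)^{-k/2}\,\EE(1-z+zU^2)^{(k-1)/2}.
\end{equation}
It is trivial for $s=1$. For $s\ge2$, the density of $U^2$ is proportional to $x^{-1/2}(1-x)^{(s-3)/2}$. Substitute $x=y/R$ with $R=1-z+zy$. Then $1-x=(1-z)(1-y)/R$, $1-zx=(1-z)/R$ and $dx=(1-z)R^{-2}dy$, and collecting powers gives \eqref{euler}.

The variable $1-z+zU^2$ is at most $1$. Its $L^k$ norm is at most $1-z+2/\theta$, because $\EE U^{2k}\le\{(2k-1)/(s+2k-2)\}^k\le(2k/t)^k$. Jensen's inequality now gives (b).
\end{proof}

\begin{lemma}\label{singular}
Let $t=s-1\ge1$, $|S|=s$ and $a>0$, and let $L_S$ be the density of $\int\PP_{t,a,v}\,d\nu_S(v)$ with respect to $\PP_0$. Then $\EE_0L_S^{3/2}\le3s^{3/2}$, and the total variation distance between the two laws is at most $1-(72s^3)^{-1}$.
\end{lemma}
\begin{proof}
Only the $t\times s$ matrix $Z$ with rows $X_{i,S}^\top$, $i\le t$, matters. Consider first the mixture with $\beta=1$, in which the rows have covariance $I-vv^\top$. Both this law and the null law are invariant under $Z\mapsto ZO$ for orthogonal $O$. The orbits are the level sets of $M=ZZ^\top$, so the two laws have the same conditional distribution given $M$.

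The $t\times t$ matrix $M$ is standard Wishart, with $s-1$ degrees of freedom under the mixture and $s$ under the null. Dividing the Wishart densities gives the likelihood ratio $L_*=(\det M)^{-1/2}/\EE_0(\det M)^{-1/2}$. Under the null, Bartlett's decomposition writes $\det M$ as a product of independent $\chi_j^2$ variables, $j=2,\dots,s$. By Jensen's inequality, $\EE(\chi_j^2)^{-1/2}\ge j^{-1/2}$, and $\EE(\chi_j^2)^{-3/4}\le(j-2)^{-3/4}$ for $j\ge3$. Also $\EE(\chi_2^2)^{-3/4}=2^{-3/4}\Gamma(1/4)$. Hence
\[
\EE_0L_*^{3/2}\le\Gamma(1/4)\prod_{j=3}^s\Big(\frac j{j-2}\Big)^{3/4}=\Gamma(1/4)\Big\{\frac{s(s-1)}2\Big\}^{3/4}\le3s^{3/2}.
\]
Let $Z'$ be an independent standard Gaussian matrix. The map $Z\mapsto\sqrt\beta Z+\sqrt{1-\beta}Z'$ preserves the null law and turns the mixture with parameter $1$ into that with parameter $\beta$. Thus $L_S$ is a conditional expectation of $L_*$, and Jensen's inequality gives the first claim.

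With $x=36s^3$, the first claim gives $\EE_0(L_S\ind\{L_S>x\})\le1/2$. Therefore $1-\TV=\EE_0(1\wedge L_S)\ge x^{-1}\EE_0(L_S\ind\{L_S\le x\})\ge(2x)^{-1}$.
\end{proof}

\begin{lemma}[{\citealp[Lemma 1]{cmw}}]\label{cmw}
Let $v,v'$ be independent and uniform on the vectors in $\{0,\pm s^{-1/2}\}^p$ with exactly $s$ non-zero entries. There is a function $\phi:(0,1/36)\to(1,\infty)$, not depending on $p$ or $s$, with $\phi(x)\to1$ as $x\downarrow0$ and
\[
\EE\exp\{x\,s\log(ep/s)\langle v,v'\rangle^2\}\le\phi(x).
\]
\end{lemma}

\begin{lemma}[{\citealp{cd}; \citealp[Proposition A.3]{hmt}}]\label{hmt}
Let $Z$ be a $t\times s$ matrix of independent standard Gaussian entries, with $t\ge s\ge2$, and let $k=t-s+1$. For $y>0$,
\[
\PP\Big(\min_{v\in S^{s-1}}\|Zv\|_2\le y\Big)\le\big(e\sqrt t\,y/k\big)^k.
\]
\end{lemma}

\end{document}
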